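# The Critical Window Length for Least-Squares Inversion of Random Single-Input Multi-Output Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares inversion filter of a non-square system can be unstable even when the system has no transmission zeros. We determine the window length at which this stops happening for a typical system. The systems have order $n$, one input, a fixed number $l\ge2$ of outputs, arbitrary poles, and independent, identically distributed centered Gaussian numerator coefficients. As $n\to\infty$, the longest unstable window, divided by $n^{2l/(2l-1)}$, converges to an explicit Fréchet law. At that scale the number of pairs of unstable poles is asymptotically Poisson. For two outputs, a window of length $\sigma n^{4/3}$ is stable with limiting probability $\exp(-\zeta(3)/(32\sigma^3))$. Up to any length that is at least $n$ and of smaller order than the critical one, the fraction of stable windows tends to zero in probability.

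## 1. Introduction

Recovering an actuator fault from measured outputs is a problem of system inversion, and an inverse is useful only if it is stable. The classical constructions are those of Sain and Massey [2] and Silverman [3]. Later designs add a feedback to enforce stability [4].

Naderi and Khorasani [1] build an inverse from the pseudo-inverse of the Toeplitz matrix of Markov parameters. They use a window of at least $2n$ samples, where $n$ is the system order. For a square system, the nonzero poles of their filter are transmission zeros, so the window length does not affect stability. They remark that the filter of a non-square minimum phase system may nevertheless be unstable, and they pass to a different design. They also recall that non-square systems generically have no zeros [5]. These two remarks raise a question: *is the instability exceptional or typical, and how long a window removes it?*

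The state matrix of this filter is also the closed-loop matrix of receding horizon control with an output cost and no terminal cost. Short horizons are known to be able to destabilize such a controller [6]. Sufficient horizons are available in terms of controllability and detectability constants of the plant [7], [8], and worst-case horizon effects are studied in [9]. These results do not locate the transition for a typical plant. We know of no earlier result giving its order of magnitude or its distribution.

We answer the question for single-input systems with Gaussian numerators. *First*, we give a deterministic rule for counting unstable poles at long windows, under regularity conditions that hold with probability tending to one. Each deep dip of the numerator's frequency response has an explicit lifetime, and it contributes one unstable pole until the window exceeds that lifetime (Theorem 1). *Second*, we derive the limit law of the longest unstable window, which has order $n^{2l/(2l-1)}$ (Theorem 2). *Third*, we show that most shorter windows are unstable, including most windows between $2n$ and any fixed larger multiple of $n$ (Theorem 3).

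Some of the tools are borrowed. For two outputs, Lemmas 2 and 5 are forms of the inverse scattering equation and of layer stripping for the $SU(2)$ nonlinear Fourier transform; see [12]. The unitary completion in Lemma 2 is standard in the theory of Hankel operators [13]. Our count of dips follows the linearization and moment method of Yakir and Zeitouni [10] for scalar Gaussian polynomials; see also [11].

Sections 2 and 3 give the problems and the notation. Section 4 treats the critical window and Section 5 treats shorter windows. Section 6 contains examples. The proofs are in the appendices.

## 2. Problem Statement

Let $\mathbf S$ be the real system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),$$
with $x\in\mathbb R^n$, $y\in\mathbb R^l$ and an unknown scalar input or fault $u$. Stacking $N$ consecutive samples gives $\mathbf Y(k)=\mathbf C_Nx(k)+\mathbf D_N\mathbf U(k)$. Here $\mathbf C_N$ has block rows $C,CA,\dots,CA^{N-1}$, and $\mathbf D_N$ is the lower triangular block Toeplitz matrix with first column $D,CB,\dots,CA^{N-2}B$.

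With $\mathbf I_p=[1\ 0\ \cdots\ 0]$, the least-squares inverse is
$$\hat u(k)=\mathbf I_p\mathbf D_N^+\big(\mathbf Y(k)-\mathbf C_N\hat x(k)\big),\qquad \hat x(k+1)=A\hat x(k)+B\hat u(k).$$
Its state matrix is
$$A_N=A-B\,\mathbf I_p\mathbf D_N^+\mathbf C_N .$$
For $N=2M$ this is the matrix in Theorems 2 and 3 of [1].

Let $\nu_N$ be the number of eigenvalues of $A_N$ of modulus at least one. The window $N$ is *stable* if $\nu_N=0$. Let $N_*$ be the supremum of the unstable windows, with $N_*=0$ if there are none.

In the delay variable $\lambda$, the *numerator* of $\mathbf S$ is the vector polynomial
$$G(\lambda)=\det(I-\lambda A)\big[D+\lambda C(I-\lambda A)^{-1}B\big].$$

**Assumption A.**

1. The pair $(A,B)$ is controllable, $D\ne0$, and $l\ge2$ is fixed.
2. $G(\lambda)=(n+1)^{-1/2}\sum_{k=0}^ng_k\lambda^k$, where the $g_k$ are independent standard Gaussian vectors in $\mathbb R^l$.

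The normalization of $G$ does not affect $A_N$, and the poles of $\mathbf S$ are unrestricted. Almost surely $\mathbf S$ has no transmission zeros. It is then observable and minimum phase, and it has a deadbeat inverse. Any instability is therefore caused by the least-squares gain.

**Problem 1.** Find the order of magnitude and the limit law of $N_*$.

**Problem 2.** Determine how common stable windows are below that order.

## 3. Notations

We set
$$N_c=n^{2l/(2l-1)},\quad \delta=n/N_c,\quad L=\log n,\quad \kappa=\delta L^4,\quad \Delta=\sqrt n .$$
Thus $n\delta^{2l-1}=1$. In estimates, $c$ and $C$ are positive constants that may depend on $l$ and on other fixed parameters, but not on $n$ or $N$. The symbol $\tilde O(x)$ means $O(xL^C)$. Asymptotic estimates are stated for sufficiently large $n$.

The Euclidean norm is $|\cdot|$. For a matrix function, $M^*(\lambda)=M(1/\bar\lambda)^*$, which is the pointwise adjoint on the unit circle. The *spectrum* of a function on the circle is the set of indices of its nonzero Fourier coefficients. A bounded function with spectrum in $(-\infty,0]$ is identified with its bounded analytic extension to $|\lambda|>1$.

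We use the rescaled frequency response
$$X(t)=e^{-it/2}G(e^{it/n}),\qquad t\in\mathbb C .$$
The unit disc corresponds to $\operatorname{Im}t>0$.

## 4. The Critical Window Length

### 4.1 The poles of the filter

We first show that the poles of the filter depend only on the numerator.

**Lemma 1.** *Let Assumption A(1) hold. There is exactly one vector polynomial $w$ of degree less than $N$ such that*

1. *$w\equiv Gp \pmod{\lambda^N}$ for some scalar polynomial $p$, and*
2. *$Q_N:=w^*G$ is a polynomial with $Q_N(0)=1$.*

*Moreover, $\det(I-\lambda A_N)=Q_N(\lambda)$.*

*Proof.* See Appendix A.

Hence $\nu_N$ is the number of zeros of $Q_N$ in the closed unit disc.

Suppose now that $G$ has no zero in that disc. Let $O$ be the Fejér–Riesz factor of $|G|^2$: a scalar polynomial without zeros in the closed disc, with $|O|=|G|$ on the circle. Put $U=G/O$. Let $F$ be any bounded analytic row vector on the disc with $FG=1$.

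**Lemma 2.** *Let Assumption A(1) hold, and let $G$ have no zero in the closed disc. There is a bounded analytic $(l-1)\times l$ matrix $\Theta$ with $\Theta G=0$ and $\Theta^*\Theta=I-UU^*$ on the circle, such that*
$$Y=\Theta(I-F^*G^*)$$
*has spectrum in $(-\infty,0]$. Let $R_k$ be the Fourier coefficients of $R=-YU$, and put*
$$H=[R_{N+i+k}]_{i,k\ge0},\qquad \xi=(I+H^*H)^{-1}e_0,$$
*where $e_0=(1,0,\dots)^T$. Then $Q_N/O$ is a nonzero constant multiple of $\sum_{k\ge0}\bar\xi_k\lambda^k$.*

*Proof.* See Appendix B.

The window now enters only through the tail of the sequence $R_k$. This tail is governed by the zeros of $O$ nearest the circle, which occur where $|G|$ is small.

### 4.2 Dips and their lifetimes

**Definition 1.** A real $t$ is *low* if $|X(t)|\le\kappa$. A *dip* is a low point at which $|X'|\ge L^{-5}$ and $\operatorname{Re}(X^*X')=0$. At a dip we write
$$X=-iaX'+|X'|\,b,\qquad a\in\mathbb R,\quad b\perp X',\qquad \omega=\sqrt{a^2+|b|^2}. \tag{1}$$
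If $b\neq0$, the *lifetime* of the dip is
$$\tau=\frac n\omega\operatorname{artanh}\frac a\omega .$$

If $b$ were zero, the linear approximation of $X$ would vanish at $t+ia$. A dip with $a>0$ is therefore a near miss of a non-minimum phase zero, and $|b|$ measures the miss. Every dip has $\omega\le\delta L^9$. Since $X(-t)=\overline{X(t)}$ for real $t$, dips come in pairs $\pm t$ with equal lifetimes.

**Definition 2.** The numerator is *regular* if the following hold.

- (R1) $|X|,|X'|,|X''|\le L$ on the strip $|\operatorname{Im}t|\le1$.
- (R2) $|G|\ge n^{-4}$ on the closed unit disc.
- (R3) Every low point has $|X'|\ge2L^{-5}$ and lies at distance more than $\Delta$ from $\pi n\mathbb Z$.
- (R4) Distinct dips are at least $\Delta$ apart, each has $|b|\ge\delta L^{-5}$, and at most $L^{18l}$ lie in $(-\pi n,\pi n)$.

**Lemma 3.** *Under Assumption A, the numerator is regular with probability tending to one.*

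Define
$$c_l=\frac{2\,(2l-2)!}{12^l\,(l-1)!\,(l-2)!}\int_0^1(\operatorname{artanh}x)^{2l-1}(1-x^2)^{l-2}\,dx. \tag{2}$$

**Lemma 4.** *Let Assumption A hold and fix $\sigma>0$. The number $Z(\sigma)$ of dips in $(0,\pi n)$ with $\tau>\sigma N_c$ converges in law to a Poisson variable of mean $c_l\sigma^{1-2l}$. For fixed $\sigma'>\sigma$,*
$$\limsup_{n\to\infty}\mathbb P\big(Z(\sigma)\ne Z(\sigma')\big)\le c_l\big(\sigma^{1-2l}-\sigma'^{\,1-2l}\big).$$

*Proof of Lemmas 3 and 4.* See Appendix C.

The following deterministic result explains the name "lifetime".

**Theorem 1.** *Fix $\sigma_0>0$ and $0<\varepsilon<1/2$. Let Assumption A(1) hold, let the numerator be regular, and let $n\ge n_0(l,\sigma_0,\varepsilon)$. Let $\tau_j$ be the lifetimes of the dips in $(-\pi n,\pi n)$. For every $N\ge\sigma_0N_c$:*

1. *If some $\tau_j\ge(1+\varepsilon)N$, then the window $N$ is unstable.*
2. *If $|\tau_j-N|\ge\varepsilon N$ for all $j$, then $\nu_N=\#\{j:\tau_j>N\}$.*

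*Proof.* See Appendix D.

### 4.3 The limit law

Combining these results solves Problem 1.

**Theorem 2.** *Let Assumption A hold, and let $n\to\infty$.*

1. *For each $\sigma>0$,*
$$\mathbb P\big(N_*\le\sigma\, n^{2l/(2l-1)}\big)\longrightarrow\exp\big(-c_l\,\sigma^{-(2l-1)}\big).$$
2. *If $N/N_c\to\sigma\in(0,\infty)$, then $\nu_N/2$ converges in law to a Poisson variable of mean $c_l\sigma^{-(2l-1)}$.*
3. *For fixed $\sigma_0,\varepsilon>0$, with probability tending to one, every window with $\sigma_0N_c\le N\le(1-\varepsilon)N_*$ is unstable.*

*Proof.* See Appendix E.

**Remark 1.** At the critical scale the instability is slow. Formula (12) in Appendix D places the unstable poles within $\tilde O(1/N_c)$ of the unit circle, so a short simulation may not reveal them.

## 5. Windows Shorter than the Critical Length

Theorem 1 does not cover windows of length $o(N_c)$, where many dips may interact. For these we follow the filter as the window grows by one sample at a time.

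Put $V_0=G$. Given $V_{N-1}$, choose an orthogonal matrix $\Omega_N$ that maps $V_{N-1}(0)$ to a positive multiple of the first coordinate vector. Define
$$V_N=\begin{pmatrix}q_N\\ \ell_N\end{pmatrix}=\operatorname{diag}(1,\lambda^{-1},\dots,\lambda^{-1})\,\Omega_NV_{N-1},$$
where $q_N$ is scalar.

**Lemma 5.** *Under Assumption A(1), each $V_N$ is a polynomial, $q_N$ is a positive multiple of $Q_N$, and*
$$|V_N(\lambda)|^2-|V_{N-1}(\lambda)|^2=(1-|\lambda|^2)\,|\ell_N(\lambda)|^2. \tag{3}$$

*Proof.* See Appendix F.

At a suitable point of the disc, each stable window forces $|V_N|$ to grow by a definite factor. The total growth is bounded, and this answers Problem 2.

**Theorem 3.** *Let Assumption A hold, and let $\bar N=\bar N(n)$ be integers with $n\le\bar N=o(N_c)$. The fraction of stable windows in $\{1,\dots,\bar N\}$ tends to zero in probability.*

*Proof.* See Appendix G.

**Remark 2.** Theorem 3 concerns the fraction of stable windows. It does not decide the stability of one prescribed short window, such as $N=2n$.

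## 6. Two Case Studies

The *first case study* checks Lemma 2 on a deterministic plant. Take the first example of [1], with transfer function $(z-1.5)/(z-0.5)$, and add a second output $0.1z/(z-0.5)$. Then $G=(1-1.5\lambda,\ 0.1)^T$, and there is no transmission zero. Dynamic programming gives, with $P_0=0$,
$$A_{N+1}=\frac{1.5}{1.01+P_N},\qquad P_{N+1}=\frac{2.25\,(0.01+P_N)}{1.01+P_N}.$$

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $A_N$ | 1.485 | 1.453 | 1.388 | 1.274 | 1.112 | 0.942 |

Here $O$ vanishes at $1/z_1$ with $z_1\approx0.6614$. The matrix $H$ has rank one and norm $\alpha\approx12.68\,z_1^N$. By Lemma 2, the zero of $Q_N$ solves $\alpha^2z_1(\lambda-z_1)=1-z_1\lambda$. It lies in the disc exactly for $N\le5$, and for $N=5$ its reciprocal is $1.112$, as in the table.

The *second case study* evaluates Theorem 2 for two outputs. Since $\int_0^1\operatorname{artanh}^3x\,dx=9\zeta(3)/8$, formula (2) gives $c_2=\zeta(3)/32$. Thus
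$$\mathbb P\big(N_*\le\sigma n^{4/3}\big)\longrightarrow\exp\Big(-\frac{\zeta(3)}{32\sigma^3}\Big).$$
The limit law has median about $0.378$ and 99th percentile about $1.55$. A third output lowers the critical order to $n^{6/5}$, but no fixed number of outputs makes it linear in $n$.

## 7. Conclusion

For single-input systems with Gaussian numerators and $l\ge2$ outputs, the least-squares inverse becomes permanently stable at a window of order $n^{2l/(2l-1)}$. The transition is set by the longest-lived near miss of a non-minimum phase zero, and it has an explicit limit law. In this model, the instability noted in [1] is typical at large order. Systems with several inputs, non-Gaussian coefficients and individual short windows remain open.

## Appendix A: Proof of Lemma 1

Since $D\ne0$, the matrix $\mathbf D_N$ has full column rank. The vector $A_Nx$ is the state $x(1)$ on the unique trajectory from $x(0)=x$ that minimizes $\sum_{k<N}|y(k)|^2$. A feedback $u=Kx+u'$ only reparametrizes the trajectories, so it leaves $A_N$ unchanged.

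Feedback also leaves $G$ unchanged. Indeed, the $r$th entry of $G$ is
$$\det\begin{pmatrix}I-\lambda A&-\lambda B\\ C_r&D_r\end{pmatrix},$$
on which feedback acts by column operations. By controllability we may therefore assume that $A$ is nilpotent. The coefficients of $G$ are then the Markov parameters.

Let $\mathbf w$ be the column of coefficients of $w$. Condition 1 says that $\mathbf w$ lies in the range of $\mathbf D_N$. Condition 2 says that $\mathbf w^*\mathbf D_N=\mathbf I_p$. The unique solution is $\mathbf w^*=\mathbf I_p\mathbf D_N^+$.

For $k\ge1$, the coefficient of $\lambda^k$ in $w^*G$ is $\mathbf w^*\mathbf C_NA^{k-1}B$. Since $\det(I-\lambda A)=1$,
$$Q_N=1+\lambda\,\mathbf w^*\mathbf C_N(I-\lambda A)^{-1}B=\det(I-\lambda A_N).\qquad\square$$

## Appendix B: Proof of Lemma 2

The space $\{f\in H^2(\mathbb C^l):G^Tf=0\}$ is closed and invariant under multiplication by $\lambda$. By the Beurling–Lax theorem it equals $\Theta^TH^2(\mathbb C^r)$, where $\Theta^T$ is bounded, analytic and isometric almost everywhere on the circle.

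The columns of $\Theta^T$ lie in $\ker G^T$, so $r\le l-1$. The space contains $l-1$ polynomial vectors that are independent at almost every point, so $r=l-1$. This gives $\Theta G=0$ and $\Theta^*\Theta=I-UU^*$.

Taking complex conjugates, every $f\in L^2$ with nonpositive spectrum and $G^*f=0$ has the form $\Theta^*f_1$, where $f_1=\Theta f$ has nonpositive spectrum. This applies to the columns of $I-F^*G^*$. Hence $Y$ has nonpositive spectrum and
$$\Theta^*Y=I-F^*G^*. \tag{4}$$
Also $R=-YU=\Theta F^*O^*$.

Let $w$ be as in Lemma 1, and put
$$\eta=U^*w=(Q_N/O)^*,\qquad \chi=\Theta w=\Theta(w-Gp).$$
Then $\eta=\sum_{k\ge0}\eta_k\lambda^{-k}$, and $\chi$ has spectrum in $[N,\infty)$. Since $Yw=\chi-R\eta$ has spectrum below $N$, we obtain $(\chi_{N+i})_{i\ge0}=H(\eta_k)_{k\ge0}$.

Next, $w=U\eta+\Theta^*\chi$ gives $OFw=\eta+R^*\chi$. The left side is analytic. Comparing coefficients of negative powers shows that $(I+H^*H)(\eta_k)$ is a multiple of $e_0$. The multiple is nonzero because $\eta\neq0$. $\square$

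## Appendix C: Proof of Lemmas 3 and 4

**Step 1: Conditions (R1) and (R2).** On a disc of radius 2 with real center, Cauchy's formula bounds $X,X',X''$ by a constant times the average of $|X|$ on the concentric circle of radius 3. That average has a uniformly sub-Gaussian tail. By periodicity and a union bound, (R1) fails with probability at most $Cne^{-cL^2}$.

This is smaller than every power of $1/n$. All counts below are therefore set to zero when (R1) fails. Doing the same to the polynomially bounded integrals that estimate them changes their expectations by $o(1)$.

For $|\lambda|\le1$, condition on $g_2,\dots,g_n$ and use two entries of $G$. This gives
$$\mathbb P(|G(\lambda)|\le2r)\le Cnr^2\min\{1,\ nr^2/|\operatorname{Im}\lambda|^2\}.$$
The part of the disc where $|G|\le2r$ thus has expected area at most $Cn^{3/2}r^3$. Under (R1), Bernstein's inequality gives $|G'|\le nL$ on the disc. A single point with $|G|\le r$ then forces an area of at least $c(r/(nL))^2$. Markov's inequality with $r=n^{-4}$ shows that (R2) holds with probability tending to one.

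**Step 2: Consequences of (R1).** We use three facts.

- Within distance $\delta$ of a low point, $|X|\le2\kappa$.
- Within distance $\sqrt\delta$ of a dip, $(|X|^2)''=2|X'|^2+2\operatorname{Re}(X^*X'')>0$. Hence dips are at least $\sqrt\delta$ apart.
- A low point with $|X'|\ge2L^{-5}$ is within $2\delta L^9$ of a dip. Indeed, Taylor's formula gives $|X|>\kappa$ at that distance on both sides, and the minimum in between is a dip.

**Step 3: Gaussian estimates.** The entries of $X$ are independent. For real $t,t'$ they satisfy
$$\mathbb E\,X_r(t)\overline{X_r(t')}=\Gamma(t-t'),\qquad \mathbb E\,X_r(t)X_r(t')=\Gamma(t+t'),$$
where
$$\Gamma(t)=\frac{\sin((n+1)t/(2n))}{(n+1)\sin(t/(2n))}.$$
The kernel and its first two derivatives are $O(1/\operatorname{dist}(t,2\pi n\mathbb Z))$. Also $\Gamma'(0)=0$, $\Gamma''(0)\to-1/12$, and $1-\Gamma(t)^2\ge c\min(1,t^2)$ for $|t|\le\pi n$.

Put $J=[\Delta,\pi n-\Delta]$ and $J^+=[\Delta/2,\pi n-\Delta/2]$. Fix $k$, and let $t_1,\dots,t_k\in J^+$ be at least $\Delta/2$ apart.

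(a) The real covariance matrix of $(X(t_i),X'(t_i))_{i\le k}$ converges uniformly to that of independent circular complex Gaussians. Their variances are $1$ for entries of $X$ and $1/12$ for entries of $X'$.

(b) If $t'\in J^+$ is at distance $u>0$ from the nearest $t_i$, then
$$\mathbb P\big(|X|\le2\kappa\text{ at }t_1,\dots,t_k,t'\big)\le C\kappa^{2lk}\big(\kappa/\min(1,u)\big)^{2l}.$$

To prove (b), replace $X(t')$ by $(X(t')-X(t_i))/\min(1,u)$. For each entry, this quotient and $X(t_i)$ have a bounded Hermitian covariance matrix with determinant at least $c$. Their covariances with the other values, and all unconjugated second moments, are $O(1/\Delta)$. The joint density is therefore bounded.

**Step 4: Condition (R3).** Since $X(0)$ is a standard real Gaussian vector, (R1) excludes low points in $[0,\sqrt\delta]$ with probability tending to one.

For $0<t\le2\Delta$, the real and imaginary parts of $X_r(t)$ are independent with variances $(1\pm\Gamma(2t))/2$. By Step 2 and Markov's inequality, a low point occurs in $[\sqrt\delta,\Delta]$ with probability at most
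$$C\delta^{-1}\kappa^{2l}\int_{\sqrt\delta/2}^{2\Delta}\min(1,t)^{-l}\,dt=\tilde O(n^{-1/2}).$$
The symmetry $g_k\mapsto(-1)^kg_k$ handles the neighborhood of $\pi n$.

In the same way, (a) bounds the probability of a low point in $J$ with $|X'|<2L^{-5}$ by $C(n/\delta)\kappa^{2l}L^{-10l}=CL^{-2l}$. This proves (R3).

**Step 5: Close dips.** Consider $k$ dips in $J$ that are at least $\Delta$ apart, together with a further dip in $J$ at distance less than $\Delta$ from one of them. By Step 2 and (b), the expected number of such configurations is at most
$$C\delta^{-k-1}n^k\kappa^{2l(k+1)}\int_{\sqrt\delta/2}^{2\Delta}\min(1,u)^{-2l}\,du=\tilde O(n^{-1/2}). \tag{5}$$
The case $k=1$ gives the separation in (R4).

**Step 6: Counting dips by integrals.** Extend (1) to real points with $X'\ne0$ by writing
$$X=-(s+ia)X'+|X'|b,\qquad s,a\in\mathbb R,\quad b\perp X'.$$
Call $(a,b)/\delta\in\mathbb R\times\mathbb C^{l-1}$ the *mark* of the point. We use only sets $\mathcal A$ of marks that are invariant under rotations of $b$. Let $E_{\mathcal A}(t)$ be the event that $|s|\le\delta/2$ and the mark at $t$ lies in $\mathcal A$.

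For fixed $X'$, the volume element of $X$ is $|X'|^{2l}\,ds\,da\,db$. Under the limit law in (a), the density of $X$ at zero is $\pi^{-l}$, and
$$\mathbb E|X'|^{2l}=m_l:=12^{-l}\frac{(2l-1)!}{(l-1)!}.$$
Dominated convergence now gives, uniformly for $\mathcal A$ in the ball of radius $2L^9$ and for points as in (a),
$$\mathbb P\Big(\bigcap_{i\le k}E_{\mathcal A}(t_i)\Big)=(1+o(1))\big(\delta^{2l}\pi^{-l}m_l\operatorname{vol}\mathcal A\big)^k. \tag{6}$$
This remains true if we also require $|X'(t_i)|\ge2L^{-5}$.

At displacement $u=\tilde O(\delta)$ from a dip, Taylor's formula gives $s=-u+\tilde O(\delta^2)$, while $a$ and $|b|$ change by $\tilde O(\delta^2)$.

Given $\mathcal A$, let $\mathcal A^+$ be the $\sqrt\delta$-neighborhood of its part in the ball of radius $L^9$. Let $\mathcal A^-$ consist of the points of norm at most $L$ whose $\sqrt\delta$-neighborhood lies in $\mathcal A$. Then:

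- Each dip with mark in $\mathcal A$ is the center of an interval of length $(1-o(1))\delta$ on which $E_{\mathcal A^+}$ holds.
- Each point satisfying $E_{\mathcal A^-}$ and $|X'|\ge2L^{-5}$ is low. By Step 2 and the Taylor estimate, it lies within $(1+o(1))\delta/2$ of a dip with mark in $\mathcal A$.

Integrating (6) with $k=1$ bounds the expected number of dips in $J$ with mark in $\mathcal A$ by $C\operatorname{vol}\mathcal A^+$. For all dips this is $O(L^{18l-9})$. For dips with $|b|<\delta L^{-5}$ it is $O(L^{9-10(l-1)})=o(1)$. Markov's inequality completes (R4) and proves Lemma 3.

**Step 7: The Poisson limit.** The condition $\tau>\sigma N_c$ says that the mark lies in
$$\mathcal A_\sigma=\{y\in\mathbb R^{2l-1}:y_1>|y|\tanh(\sigma|y|)\}.$$
In polar coordinates,
$$\operatorname{vol}\mathcal A_\sigma=\frac{2\pi^{l-1}\sigma^{1-2l}}{(l-2)!\,(2l-1)}\int_0^1(\operatorname{artanh}x)^{2l-1}(1-x^2)^{l-2}\,dx .$$
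The boundary of $\mathcal A_\sigma$ is a null set, and its unbounded part is an exponentially thin tube around the first axis. Hence $\operatorname{vol}\mathcal A_\sigma^\pm\to\operatorname{vol}\mathcal A_\sigma$.

Let $S_k$ count the ordered $k$-tuples of dips in $J$ that have marks in $\mathcal A_\sigma$ and are at least $\Delta$ apart. Integrate (6) over separated tuples, which fill a volume $(1+o(1))(\pi n)^k$. The two comparisons in Step 6 give
$$\mathbb ES_k\to(\pi^{1-l}m_l\operatorname{vol}\mathcal A_\sigma)^k=(c_l\sigma^{1-2l})^k.$$

Let $Z'(\sigma)$ count the dips in $J$ with mark in $\mathcal A_\sigma$ that have no other dip of $J$ at distance less than $\Delta$. By (5), its $k$th factorial moment is $\mathbb ES_k+o(1)$. The method of moments gives the Poisson limit for $Z'(\sigma)$, and $Z=Z'$ for regular numerators.

Finally, $\mathbb P(Z'(\sigma)\ne Z'(\sigma'))\le\mathbb EZ'(\sigma)-\mathbb EZ'(\sigma')$, which gives the last assertion of Lemma 4. $\square$

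## Appendix D: Proof of Theorem 1

We write $x\simeq y$ for $x/y=1+\tilde O(\sqrt\delta)$.

We use the corona theorem with its polynomial bound [14, Ch. VIII]. It states that an analytic $\mathbb C^l$-valued function with $\gamma\le|f|\le1$ on the disc has an analytic left inverse of norm at most $C\gamma^{-C}$. By (R1) and (R2), we can therefore choose $F$ so that $\|Y\|_\infty\le n^C$.

**Step 1: The zeros of $O$ near the circle.** Outside the disc, $O$ has the same zeros as $\Phi=G^*G=O^*O$. Put
$$\phi(t)=\Phi(e^{it/n})=X(\bar t)^*X(t).$$
If $|\operatorname{Im}t|\le2\delta L^2$ and $\operatorname{Re}t$ is not low, then (R1) gives $|\phi(t)|\ge\kappa^2/2$.

Every low point is within $\tilde O(\delta)$ of a dip $t_j$. At such a dip put $X_j=X(t_j)$, $X_j'=X'(t_j)$ and $v=|X'_j|$. Regularity gives
$$L^{-5}\le v\le L,\qquad \delta L^{-5}\le|b|\le\omega\le\delta L^9.$$
For complex $|u|\le\sqrt\delta$,
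$$X(t_j+u)=X_j+uX_j'+O(L|u|^2),\qquad \phi(t_j+u)=v^2\big[u^2+\omega^2+\tilde O(|u|^2(|u|+\delta))\big]. \tag{7}$$
By Rouché's theorem, $\phi$ has exactly two zeros there, at $u=\pm i\omega+\tilde O(\delta^2)$. They correspond to a simple zero $\mu_j$ of $O$ and to its reflection $z_j=1/\bar\mu_j$. Thus
$$-\log|z_j|=\frac{\omega_j}n\big(1+\tilde O(\delta)\big),\qquad d_j:=1-|z_j|^2\simeq\frac{2\omega_j}n .$$

By (R4), choose $\beta\in[\delta L^2,2\delta L^2]$ at distance at least $\delta L^{-18l}$ from every $\omega_j$. Then $|\phi|\ge n^{-C}$ on the line $\operatorname{Im}t=-\beta$. Since $|O^*|\le L$ outside the disc, we get $|R|=|YG/O|\le n^C$ on the circle $|\lambda|=e^{\beta/n}$. Moving the contour for $R_k$ to that circle gives
$$R_k=-\sum_{j:\ \omega_j<\beta}\rho_j\,\bar z_j^{\,k+1}+O(n^Ce^{-k\beta/n}),\qquad \rho_j=\operatorname{Res}_{\mu_j}R. \tag{8}$$

A dip with $\omega_j>\beta$ has $|\tau_j|\le CN_cL^{-2}\log L=o(N_c)$, so its lifetime is less than $N$. From now on, $j$ runs only over the dips in (8).

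**Step 2: The residue of $U$.** Fix $j$, and omit it from $\mu,z,d,\rho,a,b,\omega$. From (7) and Cauchy's estimate,
$$|G(\mu)|\simeq v\sqrt{2\omega(\omega+a)},\qquad |G(z)|\simeq v\sqrt{2\omega(\omega-a)},\qquad |\Phi'(\mu)|\simeq2n\omega v^2.$$

Let $\mathcal I$ be the arc of the unit circle given by $|u|\le\sqrt\delta$. Its complement has harmonic measure $\tilde O(\sqrt\delta)$ at $z$. The harmonic function
$$\log\left|\frac{O(\lambda)}{nv(\lambda-\mu)}\right|$$
is $\tilde O(\sqrt\delta)$ on $\mathcal I$, by (7). It is $O(L)$ on the rest of the circle, by (R1) and (R2). Hence $|O(z)|\simeq2\omega v$.

Let $y=\operatorname{Res}_\mu U=G(\mu)/O'(\mu)$. Since $|\Phi'(\mu)|=|O'(\mu)|\,|O(z)|$, we obtain
$$\frac{|y|}d\simeq\sqrt{\frac{\omega+a}{2\omega}},\qquad |U(z)|\simeq\sqrt{\frac{\omega-a}{2\omega}}. \tag{9}$$
Both right sides are at least $L^{-C}$. Also $U(z)^*y=0$, because $\Phi(\mu)=0$.

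**Step 3: The residue of $R$.** We have $\rho=-Y(\mu)y$, and we claim that $|\rho|\simeq|y|/|U(z)|$.

For the upper bound, put $y_1=U(z)/|U(z)|^2$ and
$$\psi=y\,(U^*y_1)-y_1\,(U^*y).$$
This function has nonpositive spectrum, and it satisfies $G^*\psi=0$ and $\psi(\mu)=y$. Since $y\perp y_1$, Bessel's inequality gives $|\psi|\le|y||y_1|$ on the circle. There $Y\psi=\Theta\psi$, and $\Theta$ is a contraction. The maximum principle outside the disc gives
$$|\rho|=|(Y\psi)(\mu)|\le|y|/|U(z)|.$$

For the lower bound, evaluate (4) at $\mu$ and apply it to $y$. This gives $\Theta(z)^*\rho=-y$. With $e=y/|y|$, it follows that $|y|\le|\rho|\,|\Theta(z)e|$.

On the circle, $|\Theta e|$ is the sine of the angle between the complex lines spanned by $G(\lambda)$ and $G(\mu)$. On $\mathcal I$, by (7), these lines are within $\tilde O(\sqrt\delta)$ of the lines spanned by $X_j+uX_j'$ and $X_j-i\omega X_j'$. For the latter pair the sine is
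$$\frac{|u+i\omega|\,v^2|b|}{v|u+i\omega|\cdot v\sqrt{2\omega(\omega+a)}}=\sqrt{\frac{\omega-a}{2\omega}},$$
which does not depend on $u$. Off $\mathcal I$ we have $|\Theta e|\le1$. The Poisson formula and (9) give
$$|\Theta(z)e|\le\big(1+\tilde O(\sqrt\delta)\big)|U(z)|,$$
which proves the claim.

Define $\alpha_j=|\rho_j||z_j|^{N+1}/d_j$. By the claim and (9),
$$\alpha_j\simeq|z_j|^{N}\sqrt{\frac{\omega_j+a_j}{\omega_j-a_j}}\le L^C. \tag{10}$$
Since $N\omega_j/n\ge\sigma_0L^{-5}$, we have, uniformly in $N\ge\sigma_0N_c$,
$$\log\alpha_j=\frac{N\omega_j}n\Big(\frac{\tau_j}N-1+\tilde O(\sqrt\delta)\Big). \tag{11}$$

**Step 4: Decoupling the dips.** Split $H=H_0+H_1$ according to (8). The sum of the norms of all entries is at most $n^C$ for $H_0$, and at most $n^Ce^{-\sigma_0L^2}$ for $H_1$.

Put $\xi^0=(I+H_0^*H_0)^{-1}e_0$. The resolvent identity gives $\|\xi-\xi^0\|_{\ell^2}\le n^Ce^{-\sigma_0L^2}$. The identity $\xi-\xi^0=H_0^*H_0\xi^0-H^*H\xi$ then gives a bound of the same form in $\ell^1$. So the two power series differ by $O(\delta)$ on the closed disc.

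Write $H_0=\mathcal P\operatorname{diag}(\alpha_j)\mathcal K^*$. The $j$th column of $\mathcal K$ is $\sqrt{d_j}\,(z_j^k)_{k\ge0}$. The $j$th column of $\mathcal P$ is $\sqrt{d_j}\,(\bar z_j^{\,i})_{i\ge0}$, tensored with a unit vector of $\mathbb C^{l-1}$.

All these columns have norm one. By (R4), distinct columns of either matrix have inner product of modulus at most
$$\frac{\sqrt{d_id_j}}{|1-\bar z_iz_j|}=\tilde O(\delta).$$
Thus $H_0^*H_0=\mathcal K\mathcal M\mathcal K^*$, with $\mathcal M=\operatorname{diag}(\alpha_j^2)+\tilde O(\delta)$ and $\mathcal K^*\mathcal K=I+\tilde O(\delta)$. The matrix inversion lemma gives
$$\xi^0=e_0-\mathcal K(I+\mathcal M\mathcal K^*\mathcal K)^{-1}\mathcal M\mathcal K^*e_0.$$
The number of dips, the $\alpha_j$ and the ratios $d_i/d_j$ are all at most $L^C$. Therefore, uniformly on the closed disc,
$$f(\lambda):=\sum_k\bar\xi_k\lambda^k=1-\sum_j\frac{\alpha_j^2}{1+\alpha_j^2}\,\frac{d_j}{1-\bar z_j\lambda}+\tilde O(\delta). \tag{12}$$
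By Lemmas 1 and 2, $\nu_N$ is the number of zeros of $f$ there.

**Step 5: Counting zeros.** The sets $\mathcal D_j=\{|\lambda|\le1,\ |\lambda-z_j|\le1/n\}$ are disjoint. The $j$th term of (12) is $\tilde O(\delta)$ wherever $|\lambda-z_j|\ge1/n$. Hence $f$ has no zeros outside these sets. On $\mathcal D_j$ we have $f=f_j+\tilde O(\delta)$, where
$$f_j(\lambda)=\frac1{1+\alpha_j^2}\Big(1-\alpha_j^2\,\bar z_j\,\frac{\lambda-z_j}{1-\bar z_j\lambda}\Big).$$
The function $f_j$ has one zero in the disc if $\alpha_j^2|z_j|>1$, and none if $\alpha_j^2|z_j|<1$. Such a zero must lie in $\mathcal D_j$.

Suppose that $|\tau_j-N|\ge\varepsilon N$. By (11), $\log\alpha_j$ has the sign of $\tau_j-N$ and modulus at least $cL^{-5}$. On the unit circle,
$$|f_j|\ge\frac{\big|1-\alpha_j^2|z_j|\big|}{1+\alpha_j^2}\ge cL^{-5}.$$
On the rest of $\partial\mathcal D_j$, $f_j=1+\tilde O(\delta)$.

By Rouché's theorem, $f$ has exactly one zero in $\mathcal D_j$ if $\tau_j>N$, and none otherwise. This conclusion does not depend on the other lifetimes, so both assertions follow. $\square$

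## Appendix E: Proof of Theorem 2

Let $\tau_{\max}$ be the largest lifetime, or zero if none is positive. Lemmas 3 and 4 give
$$\mathbb P(\tau_{\max}\le\sigma N_c)\to\exp(-c_l\sigma^{1-2l}).$$
This is a continuous distribution on $(0,\infty)$.

Fix small $\sigma_0,\varepsilon'>0$, and suppose that the numerator is regular. By Theorem 1, a window $N\ge\sigma_0N_c$ is unstable if $N\le\tau_{\max}/(1+\varepsilon')$. It is stable if $N\ge\tau_{\max}/(1-\varepsilon')$. Since $\sigma_0$ and $\varepsilon'$ are arbitrary, $N_*/\tau_{\max}\to1$ in probability. This proves assertions 1 and 3.

Now let $N/N_c\to\sigma$. By Lemma 4, the probability that some lifetime is within $\varepsilon'N$ of $N$ is at most $C\varepsilon'+o(1)$. Outside this event, for a regular numerator, Theorem 1 and the pairing of dips give $\nu_N=2Z(\sigma)$. Letting $\varepsilon'\to0$ proves assertion 2. $\square$

## Appendix F: Proof of Lemma 5

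The last $l-1$ entries of $\Omega_NV_{N-1}$ vanish at zero, so $V_N$ is a polynomial with $q_N(0)>0$. The equality $|V_{N-1}|^2=|q_N|^2+|\lambda|^2|\ell_N|^2$ gives (3).

Put $\Lambda=\operatorname{diag}(1,\lambda,\dots,\lambda)$ and $\Xi=\Omega_1^T\Lambda\cdots\Omega_N^T\Lambda$. Then $G=\Xi V_N$, and $\Xi$ is unitary on the circle. Its first column $\tilde w$ has degree less than $N$ and satisfies $\tilde w^*G=q_N$.

Every $2\times2$ minor of $\Lambda$ is divisible by $\lambda$. By the Cauchy–Binet formula, every $2\times2$ minor of $\Xi$, and hence of $[\tilde w,\ G]$, is divisible by $\lambda^N$. Some entry of $G$ is nonzero at the origin, so $\tilde w\equiv Gp\pmod{\lambda^N}$ for a polynomial $p$. The uniqueness in Lemma 1 gives $Q_N=q_N/q_N(0)$. $\square$

## Appendix G: Proof of Theorem 3

Fix a large number $T$, and put $h=n/\bar N\le1$. The hypothesis $\bar N=o(N_c)$ says that $nh^{2l-1}\to\infty$.

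For $\theta\in[\pi/4,3\pi/4]$, let $\lambda_0=r_0e^{i\theta}$ and $\lambda_1=r_1e^{i\theta}$, where $r_0=e^{-1/\bar N}$ and $r_1=r_0^T$. Let $E_\theta$ be the event $|G(\lambda_0)|\le e^{-T^2}h$. Let $E'_\theta$ be the event that, in addition,
$$|G(\lambda_1)|\ge h/T,\qquad |G(\lambda)|\le Tn|\lambda-\lambda_0|\quad\text{for all }|\lambda|=1. \tag{13}$$

**Step 1: If some $E'_\theta$ occurs, few windows are stable.** Put $m(\lambda)=Tn(1-\bar\lambda_0\lambda)$. On the circle, $|V_N|=|G|\le|m|$. The maximum principle gives $|V_N|\le|m|$ in the disc. By (3), the sequence $|V_N(\lambda_1)|$ is nondecreasing and stays in $[h/T,\ 2T^2h]$.

Let $N\le\bar N$ be stable. Then $\log|m/q_N|$ is nonnegative and harmonic in the disc. The recursion gives
$$|q_N(\lambda_0)|\le r_0^{-N}|G(\lambda_0)|\le e^{1-T^2}h,$$
while $|m(\lambda_0)|\ge Th$. The harmonic function is thus at least $T^2$ at $\lambda_0$. By Harnack's inequality, its value at $\lambda_1$ is at least
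$$T^2\,\frac{(1-r_0)(1+r_1)}{(1+r_0)(1-r_1)}\ge\frac T2 .$$

For large $T$ we obtain $|q_N(\lambda_1)|\le2T^2e^{-T/2}h\le h/(2T)$. Hence $|\ell_N(\lambda_1)|^2\ge\frac34|V_N(\lambda_1)|^2$. For large $n$, (3) then gives
$$|V_N(\lambda_1)|^2\ge e^{T/\bar N}\,|V_{N-1}(\lambda_1)|^2.$$
The total growth factor is at most $4T^6$. So the fraction of stable windows is at most $T^{-1}\log(4T^6)$.

**Step 2: The events $E_\theta$.** Let $\lambda,\lambda'$ lie in the closed disc, with arguments in $[\pi/4,3\pi/4]$. The unconjugated second moments of $G(\lambda)$ and $G(\lambda')$ are $O(1/n)$, by summing a geometric series. By Cauchy's estimate, the same holds with the quotient $(G(\lambda')-G(\lambda))/(n|\lambda'-\lambda|)$ in place of $G(\lambda')$.

For one entry of $G$, the Hermitian covariance matrix of the two values has determinant
$$\frac1{(n+1)^2}\sum_{0\le j<k\le n}\big|\lambda^j\lambda'^k-\lambda^k\lambda'^j\big|^2. \tag{14}$$
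Take two points of modulus $r_0$, with arguments $\theta,\theta'$, and put $u=n|\theta-\theta'|$. Since $r_0^n\ge e^{-1}$, the determinant is at least $e^{-4}(1-\Gamma(u)^2)$.

As in Step 3 of Appendix C, it follows that $\mathbb P(E_\theta)=(1+o(1))p_n$, where $p_n$ does not depend on $\theta$ and has order $h^{2l}$ for fixed $T$. It also follows that
$$\mathbb P(E_\theta\cap E_{\theta'})\le Ch^{2l}\min\big\{1,\ (h/\min(1,u))^{2l}\big\}.$$
For $u\ge\sqrt n$ the covariances tend to zero, and this probability equals $(1+o(1))p_n^2$.

Let $W$ be the measure of the set of $\theta$ for which $E_\theta$ occurs. Integration gives
$$\mathbb EW^2\le(1+o(1))(\mathbb EW)^2+\frac Cn\,h^{2l}\big(h+\sqrt n\,h^{2l}\big)=(1+o(1))(\mathbb EW)^2, \tag{15}$$
where we used $nh^{2l-1}\to\infty$.

**Step 3: The conditions (13).** The constants in this step do not depend on $T$.

Apply (14) to $\lambda_0,\lambda_1$, and keep only the terms with $j\le n/(4T)$ and $k\ge n/2$. Each is at least $ch^2$, so the determinant is at least $ch^2/T$. The unconjugated moments of $G(\lambda_0)$ and $(G(\lambda_1)-G(\lambda_0))/h$ tend to zero.

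Consequently, given $G(\lambda_0)$, the real covariance matrix of $G(\lambda_1)/h$ is at least $(c/T)I$ for large $n$. The first condition in (13) thus fails with conditional probability at most $C/T$.

For the second condition, consider the seminorm
$$\|G\|_\star=\sup_{|\lambda|=1}\frac{|G(\lambda)-G(\lambda_0)|}{n|\lambda-\lambda_0|}.$$
Use the local Cauchy bounds from Step 1 of Appendix C. The supremum over $n|\lambda-\lambda_0|\le2$ has second moment $O(1)$. For $k\ge2$, the supremum over $k\le n|\lambda-\lambda_0|\le k+1$ has second moment $O(k^{-2})$. Summing gives $\mathbb E\|G\|_\star\le C$.

Let $G^\circ=G-\mathbb E[G\mid G(\lambda_0)]$. This polynomial vanishes at $\lambda_0$ and is independent of $G(\lambda_0)$. Jensen's inequality gives $\mathbb E\|G^\circ\|_\star\le\mathbb E\|G\|_\star\le C$. The covariance of $G(\lambda_0)$ is uniformly nondegenerate, so $|G-G^\circ|\le C|G(\lambda_0)|$ on the circle.

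On the circle we also have $n|\lambda-\lambda_0|\ge h/2$. For large $T$, the event $E_\theta$ and the bound $\|G^\circ\|_\star\le T/2$ therefore imply the second condition in (13). By Markov's inequality,
$$\mathbb P(E'_\theta\mid E_\theta)\ge1-C/T.$$

**Step 4: Conclusion.** Let $W'\le W$ be the measure of the set of $\theta$ for which $E'_\theta$ occurs. By the Cauchy–Schwarz inequality and (15),
$$\mathbb P(W'>0)\ge\frac{(\mathbb EW')^2}{\mathbb EW^2}\ge(1-C/T)^2-o(1).$$
On this event, Step 1 bounds the fraction of stable windows by $T^{-1}\log(4T^6)$. Letting $n\to\infty$ and then $T\to\infty$ proves the theorem. $\square$
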